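# A dichotomy for hybrid classes of soft constraint problems closed under lifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of valued constraint satisfaction problems (VCSPs) is hybrid if it restricts both the cost functions and the way in which they are combined. Cooper and Živný asked whether Takhanov's P/NP-hard dichotomy for constraint languages with arbitrary unary costs has a counterpart for hybrid classes. We prove such a dichotomy for every class of binary VCSPs that allows arbitrary unary costs and is closed under deleting variables and taking lifts (graph covers). Domains may be unbounded, costs may be finite or infinite, and non-overlapping convex constraints may be included as additional nodes. Such a class is NP-hard if one of its members contains an obstruction that we call a hard claw. Otherwise it is solved by one fixed polynomial-time algorithm, based on minimum cuts and weighted matching. With arbitrary unary costs, this gives a dichotomy for every finite set of forbidden substructures on instances of sufficiently large girth. It also gives a dichotomy, at any girth, for rules on connected three-variable subproblems that are preserved by deleting constraints.

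## 1 Introduction

The valued constraint satisfaction problem (VCSP) asks for an assignment of values to variables that minimises a sum of cost functions. Infinite costs express hard requirements, and finite costs express preferences.

Two kinds of restriction on this problem are well understood. Restricting the constraint graph to have bounded tree-width allows dynamic programming. Restricting the cost functions to a fixed finite language gives a problem that is either in P or NP-hard [1, 2, 3]. For languages containing all unary cost functions, the dichotomy was proved by Takhanov [4] when the other constraints are crisp, and by Kolmogorov and Živný [5] in general.

Neither kind of restriction explains the tractability of weighted matching or of SOFTALLDIFF. Cooper and Živný [6] therefore began a study of *hybrid* classes of VCSPs. They found the joint-winner property (JWP) and its extension, the non-overlapping convexity property. They also asked whether Takhanov's dichotomy extends to hybrid classes [6, Section 3], and which tractable classes can be defined by rules on $k$-variable subproblems [6, Section 6].

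Later work has enlarged these tractable classes [7, 8] and classified particular families of rules. These include order types of cost triangles [7], negative patterns in CSPs [9], CSP patterns with two constraints [10], and single forbidden subproblems in MAX-CSP [11]. The closest work to ours is that of Kolmogorov, Rolínek and Takhanov [12] and Takhanov [13], who studied classes closed under inverse homomorphisms. In such a class a variable can be attached to any number of copies of a constraint, which makes the theory of languages applicable. The same feature rules out degree bounds and matching problems.

**Contributions** We classify all classes that allow arbitrary unary costs and are closed under *lifts* and deletion of nodes. A lift replaces each variable by $t$ copies and each binary constraint by a perfect matching between copies. It does not change the number or the types of the constraints at any variable.

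These classes include all binary languages and all classes of binary instances closed under inverse homomorphisms, in both cases with unrestricted unary costs. They also include natural encodings of weighted matching and of the non-overlapping convexity property.

Our main result, Theorem 3.2, says that one obstruction accounts for all hardness in these classes. A single polynomial-time algorithm solves every instance without the obstruction, with no bound on domain size or degree. Hence, unless P = NP, there is a unique maximal tractable class of this kind. This answers the dichotomy question of [6] for classes closed under lifts, and it contains the binary cases of the dichotomies in [4, 5].

We deduce a dichotomy for every rule on connected $k$-variable subproblems, and for every finite set of forbidden $k$-variable substructures, on instances of girth greater than $k\ge4$. For rules on connected three-variable subproblems that are preserved by deleting constraints, no girth assumption is needed. We do not classify arbitrary forbidden substructures in instances with short cycles.

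Several ingredients have earlier sources. Orienting pairs of values to detect submodularity is central to [4, 5, 14]. The contrast between fan-out and matching-like constraints appears in Feder's work on Boolean CSPs [15]. Our pre-processing is related to the removal of Z-configurations in [6] and to value merging in [16]. The main new difficulty is that a gadget cannot use a constraint twice at the same variable. We overcome it by pre-processing the instance until any two pairs of values can be connected by a gadget along a non-backtracking walk.

Section 2 gives definitions. Section 3 introduces the obstruction and states the main theorem, which is proved in Section 4. Section 5 applies it to forbidden substructures, and Section 6 discusses what remains.

## 2 Preliminaries

Costs lie in $\overline{\mathbb Q}=\mathbb Q\cup\{\infty\}$. Allowing negative costs is only a convenience. A family of sets is *non-overlapping* if any two members are disjoint or nested.

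A *cluster* consists of a set $B$ of at least two Boolean variables, called *bits*, a non-overlapping family $\mathcal L$ of subsets of $B$ with $B\in\mathcal L$, and a function $f_C:\{0,\dots,|C|\}\to\overline{\mathbb Q}$ for each $C\in\mathcal L$. We require that $f_C(0)=0$ and that the increments $f_C(m)-f_C(m-1)$ are non-negative and non-decreasing. An increment is $\infty$ when $f_C(m)=\infty$. The cost of setting exactly the bits in $X\subseteq B$ to 1 is $\sum_{C\in\mathcal L} f_C(|X\cap C|)$. From now on, "variable" means a variable that is not a bit.

A *network* is a finite graph, with loops and parallel edges allowed, whose nodes are clusters or variables with finite domains. Each edge has two *ends*, written $h$ and $\bar h$. An end at a cluster is attached to a bit, and different ends are attached to different bits. We write $D_h$ for the domain of the variable or bit at $h$. The edge carries a cost function $c_h:D_h\times D_{\bar h}\to\overline{\mathbb Q}$, given as a table, with $c_{\bar h}(b,a)=c_h(a,b)$. The *degree* of a node is its number of ends. A network without clusters is *binary*.

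An *instance* is a network together with arbitrary unary cost functions on its variables and bits. The goal is to minimise the sum of all costs. For a class $\mathcal C$ of networks, $\mathrm{VCSP}(\mathcal C)$ consists of all instances whose network is in $\mathcal C$.

A *lift* of a network has $t$ copies of every node, for some $t\geq1$. For each edge, the copies of $h$ are joined to the copies of $\bar h$ by an arbitrary bijection, and each resulting edge carries $c_h$. We call a class of networks *lift-closed* if it is closed both under taking lifts and under deleting nodes with their incident edges.

An end $h$ *distinguishes* $a,b\in D_h$ unless the rows $c_h(a,\cdot)$ and $c_h(b,\cdot)$ differ by a finite additive constant. Being indistinguishable by $h$ is an equivalence relation. For $R\subseteq D_h$, put
$$R+h=\{v\in D_{\bar h}: c_h(a,v)<\infty\text{ for some }a\in R\}.$$

We use two known algorithms.

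**Theorem 2.1** ([17]). *A binary VCSP instance with given total orders on its domains is solvable in polynomial time, by a minimum cut, if every cost function $c$ is submodular; that is, $c(a,a')+c(b,b')\le c(a,b')+c(b,a')$ whenever $a<b$ and $a'<b'$.*

**Theorem 2.2** ([18]; [19, Chapter 36]). *A linear function can be minimised over $\{z\in\{0,1\}^n:Az=b\}$ in polynomial time, by weighted matching, if $A$ is an integer matrix in which the absolute values in each column sum to at most 2.*

## 3 Hard claws

A *walk* from an end $h$ to an end $h'$ is a sequence of ends $\ell_1,\dots,\ell_m$ with $\ell_1=h$ and $\bar \ell_m=h'$, such that $\bar \ell_i$ and $\ell_{i+1}$ are *different* ends at the same node for each $i<m$.

Unroll the walk into a path, using a fresh copy of each inner node. Put arbitrary unary costs on the inner nodes and minimise over their assignments. The resulting function $g:D_h\times D_{h'}\to\overline{\mathbb Q}$ is a *chain* from $h$ to $h'$. Chains can be reversed. They can be concatenated when they meet at different ends of one node.

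A *pair* is a two-element subset of a domain. Given pairs $p$ and $q$, a function $g$ *realises* a relation $\rho\subseteq p\times q$ if, after adding suitable finite unary terms in its two arguments, it is zero on $\rho$ and positive on the rest of $p\times q$. Let $\mathrm{NAND}=\{(0,0),(0,1),(1,0)\}$.

**Definition 3.1** (Hard claw). *A* hard claw *consists of a variable, two of its values, named 0 and 1, and three different ends $h_1,h_2,h_3$ at that variable, such that for all $i,j\in\{1,2,3\}$, including $i=j$, some chain from $h_i$ to $h_j$ realises* NAND.

**Theorem 3.2.**

1. *There is a polynomial-time algorithm that solves every instance whose network has no hard claw.*
2. *If a lift-closed class $\mathcal C$ contains a network with a hard claw, then $\mathrm{VCSP}(\mathcal C)$ is NP-hard.*

*In particular, $\mathrm{VCSP}(\mathcal C)$ is solvable in polynomial time or NP-hard for every lift-closed class $\mathcal C$.*

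### 3.1 Examples

**Example 3.3.** For any set $\Gamma$ of binary cost functions, the binary networks with all edge functions in $\Gamma$ form a lift-closed class. The class stays lift-closed if we bound how often each function may occur at a variable, or forbid certain functions to meet at a variable.

**Example 3.4.** Consider the networks in which no pair is distinguished by three ends. This class is lift-closed. Its members have no hard claw, since each end of a hard claw distinguishes 0 and 1.

The class captures the non-overlapping convexity property [6, Definition 5.18]. Introduce a bit for each assignment $\langle x,a\rangle$, and join it to $x$ by a crisp edge forcing the bit to be 1 exactly when $x=a$. All the bits form one cluster, which carries the objective function. Each pair at $x$ is then distinguished by two ends. By [6, Remark 5.19], this covers Z-free JWP instances.

The class also captures weighted perfect matching in general graphs. Each vertex chooses an incident edge, and adjacent vertices must agree on whether their common edge is chosen.

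### 3.2 Properties of chains

We say that $g$ *links* $(a,b)$ to $(a',b')$ if
$$g(a,a')+g(b,b')<g(a,b')+g(b,a').$$
The left-hand side is then finite. Two unordered pairs are linked if they are linked in some order.

**Lemma 3.5.** *Let $g$ and $g'$ be binary cost functions.*

*(a) The function $g$ realises $\{(a,a'),(b,b')\}$ if, and only if, it links $(a,b)$ to $(a',b')$. It realises $\{(a,a'),(b,b'),(a,b')\}$ if, and only if, in addition $g(a,b')<\infty$.*

*(b) If $g$ realises $\rho\subseteq p\times q$ and $g'$ realises $\rho'\subseteq q\times r$, then $\min_v\big(g(\cdot,v)+w(v)+g'(v,\cdot)\big)$ realises the composition of $\rho$ and $\rho'$ for some unary $w$.*

*(c) A link made by a chain persists when the infinite unary costs in the chain are replaced by a sufficiently large constant.*

*(d) Suppose that a chain links $(a,b)$ to $(a',b')$. Take optimal assignments of its path with end values $(a,a')$ and $(b,b')$, respectively. Then every edge of the path links their two values at one end to their two values at the other, in the same order.*

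*(e) Put $\delta(v)=g(a,v)-g(b,v)\in[-\infty,\infty]$ whenever at least one of these costs is finite. Then $g$ links $(a,b)$ to $(a',b')$ if, and only if, both $\delta(a')$ and $\delta(b')$ are defined and $\delta(a')<\delta(b')$.*

*Proof.* (a) The inequality is unaffected by unary terms, which gives necessity. For sufficiency, first make $g(a,a')=g(b,b')=0$. The other two entries have a positive sum. Adding $\lambda$ to row $a$ and subtracting it from column $a'$ changes these entries by $\lambda$ and $-\lambda$. We can therefore make both positive. If $g(a,b')$ is finite, we can instead make it zero and the other positive.

(b) On $q$, let $w$ be the sum of the two unary terms used in the realisations. Elsewhere let it be $\infty$.

(c) As the constant grows, every entry of the chain tends to its original value.

(d) Otherwise, exchange the two assignments on one side of the offending edge. This gives assignments with end values $(a,b')$ and $(b,a')$ of no greater total cost, a contradiction.

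(e) Both conditions force $g(a,a')$ and $g(b,b')$ to be finite. Given this, both hold if either remaining entry is infinite. If all four entries are finite, they are the same inequality. □

By (d), a chain can link two pairs only if its ends distinguish them.

**Proposition 3.6.** *Hard claws in binary networks can be detected in polynomial time.*

*Proof.* Some chain along a given walk realises NAND exactly when its path has three assignments of the following kind. Two have end values $(0,1)$ and $(1,0)$ and are linked by every edge. The third has end values $(0,0)$ and finite edge costs. Necessity follows from Lemma 3.5(a,d), and sufficiency from (a,b,c). The existence of such a walk is a reachability problem on tuples consisting of an end and three values. □

## 4 Networks without hard claws

### 4.1 Pre-processing

We repeatedly apply the first available rule below. Connected components are solved separately, and an empty domain means that no assignment has finite cost.

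**Rule 1 (clean up).** Delete a value if it has infinite unary cost, if its row at some end has no finite entry, or if it is the value 1 of a bit in a set $C$ with $f_C(1)=\infty$. When no such value remains, remove any variable or bit with only one value by substituting that value. For a bit fixed to 1, this replaces $f_C(m)$ by $f_C(m+1)-f_C(1)$ in the sets containing it. Functions on equal sets are added, and a cluster left with one bit becomes a variable. Finally, replace any edge whose function is a sum of finite unary terms by those terms.

**Rule 2 (split a cluster).** Call a set of bits *independent* if it has finite cost under the functions $f_C$ with $C\ne B$. The independent sets form a laminar matroid. Let $r$ be its rank. If $f_B$ is finite and linear on $\{0,\dots,r\}$, replace it by unary costs. The cluster then falls apart into smaller clusters and single bits, and the latter become variables.

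**Rule 3 (eliminate a node).** Minimise out a node of degree at most 2. This leaves a constant, a unary cost function or one new edge. For a cluster, the minimisation is a dynamic programme over $\mathcal L$.

**Rule 4 (merge two values).** Suppose that no end at a variable $x$, other than possibly $h$, distinguishes $a$ and $b$. Move constants into the unary cost $w$ of $x$ so that the rows of $a$ and $b$ are equal at every other end. Replace $a$ and $b$ by one value $e$ of unary cost 0. Give $e$ the common row at every other end, and at $h$ give it the row
$$\min\big(w(a)+c_h(a,\cdot),\ w(b)+c_h(b,\cdot)\big).$$

For each of these rules, an optimal solution of the new instance immediately gives one of the old instance.

The last rule needs some terminology. Assume that Rules 1–4 do not apply. A *gate* $(h,p)$ consists of an end $h$ and a pair $p$ that it distinguishes. A *state* $(h,R)$ consists of an end $h$ and a set $R\subseteq D_h$ with $|R|\ge2$. It is *full* if $R=D_h$.

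A state $(h,R)$ that is not full lies at a variable. Its *successors* are the states $(\bar\ell,R+\ell)$, where $\ell\ne h$ is an end at that variable which distinguishes two values of $R$. Here $|R+\ell|\geq 2$, because two rows whose only finite entries lie in the same column are indistinguishable. At least one successor exists, because Rule 4 does not apply.

A gate $(h,p)$ is *open* if a full state can be reached from $(\bar h,p+h)$ by taking zero or more successors.

**Lemma 4.1.** *Given a gate, we can in polynomial time do one of the following:*

1. *certify that the gate is open;*
2. *find a value that occurs in no assignment of finite cost;*
3. *find a non-empty set $S$ of variables and sets $R_x\subsetneq D_x$ with $|R_x|\ge2$, for $x\in S$, with two properties. First, an assignment of finite cost takes a value in $R_x$ either for all $x\in S$ or for none. Second, if an edge joins $x\in S$ to a node outside $S$, its end at $x$ distinguishes no two values of $R_x$.*

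*Proof.* Say that an assignment *satisfies* $(h,R)$ if its value at $h$ belongs to $R$. An assignment of finite cost that satisfies a state satisfies all its successors.

We build one sequence of successive states, starting at $(\bar h,p+h)$, and stop with outcome 1 if we meet a full state. For each visited variable $x$, record the most recent set $R_x$. Call a state at $x$ *known* if its set is $R_x$.

From the current state, search through known states for a state that is not known, and extend the sequence to it. Unless it is full, it lies at a variable $x$; let $R$ be its set. If $R_x$ is defined, then $x\in R_x$ implies $x\in R$ in every assignment of finite cost. Any value in $R_x\setminus R$ therefore gives outcome 2. If there is no such value, record $R$ as $R_x$ and repeat. Each repetition creates or enlarges a record, so there are at most $\sum_x|D_x|$ repetitions.

The remaining possibility is that all states reachable from the current one are known. There is at most one known state per end. Take a strongly connected component $K$ of the reachable states that has no successor outside itself, and let $S$ be the set of its variables. Strong connectivity gives the first property in outcome 3.

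For the second, take $(h',R_x)\in K$. Every state of $K$ has a successor, so this state has a predecessor in $K$. The edge at $h'$ thus has both ends in $S$. An end at $x$ whose edge leaves $S$ is therefore different from $h'$. If it distinguished two values of $R_x$, it would give a successor outside $K$. □

**Rule 5 (explore).** Apply Lemma 4.1 to each gate in turn, until outcome 2 or 3 occurs. In outcome 2, delete the value.

In outcome 3, form the sub-instance on $S$ with domains $R_x$. On each edge leaving $S$, the rows of $R_x$ differ by constants; include these constants in the unary costs of the sub-instance. Solve it recursively. If it has an optimal solution $\tau$ of finite cost, delete $R_x\setminus\{\tau(x)\}$ for each $x\in S$. Otherwise delete every $R_x$.

This is correct because an assignment of finite cost that uses one $R_x$ uses them all, and can then be changed to $\tau$ on $S$ at no greater cost.

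**Lemma 4.2.** *If a network has no hard claw, neither does any network produced from it by Rules 1–5, including those in recursive calls.*

*Proof.* Except for merging, every step makes each new chain a restriction of an old chain, up to unary terms at its ends. Indeed, deleted values and fixed bits are simulated by infinite unary costs. Part of a split cluster is simulated by fixing the other bits to 0 and cancelling the linear term. An edge made by Rule 3 is already a chain. Also, a variable made from a bit has degree at most 1. A new hard claw would therefore be an old one.

Now consider merging $a,b$ into $e$ at $x$, after the constants have been moved. At an inner copy of $x$, a unary cost $\lambda$ on $e$ is simulated by costs $w(a)+\lambda$ and $w(b)+\lambda$. So we need only consider a new hard claw at $x$ whose pair is $\{e,z\}$. If $h$ is not among its ends, replace $e$ by $a$.

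Otherwise let $h=h_1$. Chains whose ends lie in $\{h_2,h_3\}$ are unaffected by replacing $e$ with either $a$ or $b$. The NAND chain from $h_1$ to $h_2$ links $(e,z)$ to $(z,e)$. Its row $e$ is the minimum of two old rows, shifted by $w(a)$ and $w(b)$. Say that $a$ attains this minimum in the entry $(e,z)$. Then the old chain links $(a,z)$ to $(z,a)$, so it realises $\ne$ on $\{a,z\}$.

Follow it by a chain from $h_3$ to $h_2$ realising $\ne$. This realises equality from $h_1$ to $h_2$. Prefixing this equality to NAND chains starting at $h_3$ gives NAND from $h_1$ to $h_2$ and to $h_3$. Reversing the latter and prefixing again gives NAND from $h_1$ to $h_1$. Thus the old network has a hard claw. □

A non-empty connected network on which the rules make no change is *reduced*. It has the following properties.

- **(P1)** Every row at every end has a finite entry, and every end distinguishes some pair.
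- **(P2)** Every node has degree at least 3.
- **(P3)** Every pair at a variable is distinguished by at least two ends.
- **(P4)** Every gate is open.
- **(P5)** In a cluster, setting just one bit to 1 has finite cost. For any two bits $i,j$, the other bits can be fixed so that the cluster realises NAND on $i,j$.

For (P1), an end that distinguished nothing would make its edge a sum of finite unary terms. Only the second part of (P5) needs further argument. If $\{i,j\}$ has infinite cost, fix the other bits to 0. Otherwise, since Rule 2 does not apply, there is a least $m\le r-2$ such that
$$f_B(m+2)-f_B(m+1)>f_B(m+1)-f_B(m),$$
and $f_B(m+1)$ is finite. Extend $\{i,j\}$ to an independent set $X\cup\{i,j\}$ of size $m+2$, where $i,j\notin X$. Fix $X$ to 1 and the remaining bits to 0. The resulting function $g$ of $i,j$ is finite on NAND. Convexity gives $g(0,1)+g(1,0)<g(0,0)+g(1,1)$, and Lemma 3.5(a) applies.

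### 4.2 Structure of reduced networks

We use the following elementary fact.

$(*)$ *If two equivalence relations on a set each have at least two classes, then some two elements are inequivalent in both.*

Indeed, a graph and its complement cannot both be disconnected.

Let $(h,\{a,b\})$ be a gate. A chain $g$ from $h$ to $h'$ is a *probe* of $R\subseteq D_{h'}$ from this gate if $\delta(v)=g(a,v)-g(b,v)$ is defined and non-constant on $R$.

**Lemma 4.3.** *Suppose that a reduced network contains a variable. For any gates $(h,p)$ and $(h',q)$, there is a probe of $D_{h'}$ from $(h,p)$, ending at $h'$, that links $p$ to $q$.*

*Proof.* We first show that, from any gate, a probe of the whole domain can be obtained at any end.

By (P1), the edge function $c_h$ is a probe of $p+h$. Suppose that we have a probe of $R$ arriving at a variable, and that a different end $\ell$ at this variable distinguishes two values of $R$. By $(*)$, some pair in $R$ has different $\delta$-values and is also distinguished by $\ell$. By Lemma 3.5(e), the probe links $p$ to this pair, and $c_\ell$ links it to a pair in $R+\ell$. Concatenate, keeping the link and making the unary costs finite by Lemma 3.5(b,c). Every value of $R+\ell$ now has finite cost with some value of $p$. We therefore have a probe of $R+\ell$.

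So probes can follow successors. By (P4), we reach a probe of a whole domain. Such a probe can be continued through *any* other end $\ell$ at its node, giving a probe of $D_{\bar\ell}$. At a variable, this follows from the previous paragraph and (P1). At a cluster, use (P5) to realise $\ne$ between the two bits, and continue in the same way.

Every end can be reached by these continuations. To see this, choose each continuation uniformly at random. The resulting Markov chain on arrival ends is doubly stochastic, so it has no transient states, and reachability is an equivalence relation. By (P2), any two ends at one node have a common continuation. Since the network is connected, all ends are equivalent.

Now take probes of the whole domain from $(h,p)$ and from $(h',q)$, arriving at different ends of one variable $x$. By $(*)$ and Lemma 3.5(e), both link to a common pair at $x$. Concatenating the first with the reverse of the second links $p$ to $q$. Make all unary costs finite. By (P1) and (P5), every value of $D_{h'}$ extends at finite cost along the second walk to some value of $x$. This value has finite cost with a value of $p$ under the first probe. The concatenation is thus a probe of $D_{h'}$. □

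**Theorem 4.4.** *A reduced network without a hard claw is of at least one of the following types.*

- *Matching type: no pair is distinguished by three ends.*
- *Rigid type: the network is binary, all domains have size 2, and every edge has exactly two finite entries.*
- *Submodular type: the network is binary, and all edge functions are submodular for some total orders on the domains. These orders can be found in polynomial time.*

*Proof.* Suppose that the network is not of matching type. Then some pair $\{0,1\}$ at a variable is distinguished by three ends $h_1,h_2,h_3$. Write $\gamma_i$ for the gate $(h_i,\{0,1\})$. We use Lemma 3.5(a,b) freely to compose links.

*Case 1: no chain from any $h_i$ to any $h_j$ realises $\ne$ on $\{0,1\}$.*

Say that an end $h$ *orders* $(a,b)$ if a chain from some $h_i$ to $h$ links $(0,1)$ to $(a,b)$. By Lemma 4.3, an end orders each pair that it distinguishes in at least one direction.

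There are no clusters. Among three ends at a cluster, two would order the values of their bits in the same direction. Joining these two chains through the cluster, which realises $\ne$ by (P5), would contradict the assumption of this case.

Similarly, different ends at one variable cannot order $(a,b)$ and $(b,a)$. By (P3), every pair is ordered by at least two ends. It follows that no single end orders it in both directions either. Each pair thus has a unique direction, which we write as $a<b$.

This relation is a total order on each domain. Suppose that $a<b<z<a$. Lemma 4.3 gives a probe of the whole domain from $\gamma_1$ with $\delta(a)<\delta(b)$, where $\delta(v)=g(0,v)-g(1,v)$. Then $\delta(a)<\delta(z)$ or $\delta(z)<\delta(b)$. By Lemma 3.5(e), this gives $a<z$ or $z<b$, a contradiction.

Now let $a<b$, and suppose that $c_h$ links $(a,b)$ to $(a',b')$. Some end other than $h$ orders $(a,b)$. Extending its chain by $c_h$ shows that $a'<b'$. A failure of submodularity is precisely a link from an increasing pair to a decreasing pair. Hence all edge functions are submodular.

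To find the orders, treat the direction of each pair as a Boolean unknown, and require every link made by an edge to preserve direction. By Lemmas 4.3 and 3.5(d), these requirements connect all the unknowns. Their only solutions are our orders and the simultaneous reversal of them. Either can be found by propagation, and either makes all edges submodular.

*Case 2: some chain from $h_i$ to $h_j$ realises $\ne$ on $\{0,1\}$.*

Then any two gates $\gamma,\gamma'$ can be linked in *both* orders. Choose $s\ne i$ and $t\notin\{s,j\}$. Link $\gamma$ to $\gamma_s$, and $\gamma_t$ to $\gamma'$. These chains can be concatenated directly, or with the chain for $\ne$ between them. The two results link in opposite orders.

Call a chain a *clause* if both its ends are at variables and it realises a relation with three tuples. The network has no clause. If it had, (P3) would let us continue the clause at each side through another end distinguishing the relevant pair. We could then link its two sides to any two of the gates $\gamma_1,\gamma_2,\gamma_3$, possibly the same one, choosing the orders so that the missing tuple becomes $(1,1)$. This would be a hard claw.

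There is no cluster, since linking $\gamma_1$ to two of its bits and applying (P5) would give a clause.

Suppose that a variable has three values $a,b,z$. For each of their three pairs and each end distinguishing it, take a probe from $\gamma_1$ as in Lemma 4.3. If such a probe has $\delta(v)$ finite for some $v$, choose $v'$ with $\delta(v')\ne\delta(v)$. The probe links $\{0,1\}$ to $\{v,v'\}$ and has at least three finite entries on these pairs. It is then a clause, which is impossible.

So under each probe, every value has finite cost with exactly one of 0 and 1. Each probe therefore splits $\{a,b,z\}$ into two non-empty parts.

There are two probes that arrive at different ends and give different splits. Start with two probes for $\{a,b\}$ at different ends. If their splits agree, take a probe for the pair that they leave together. Its split is different, and its end differs from at least one of the first two.

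Concatenate two such probes, restricting the middle variable to $\{a,b,z\}$. Two different splits separate all three values, so the result has exactly three finite entries on $\{0,1\}^2$. It is a clause, a contradiction.

All domains therefore have size 2. By (P1) and Lemma 3.5(e), every edge links its two domains. As it is not a clause, it has exactly two finite entries. The network is of rigid type. □

### 4.3 Algorithm

**Lemma 4.5.** *Instances on reduced networks of matching type are solvable in polynomial time.*

*Proof.* Represent each value of a variable $x$ by a word. The word has one coordinate for each end at $x$, recording the value's indistinguishability class at that end. There are at least three coordinates, and none is constant. By (P3), any two words differ in exactly two coordinates.

Fix a word $o$. For any other word $a$, let $T_a$ be the set of two coordinates where $a$ differs from $o$. These sets cover all coordinates. Any two of them intersect, since otherwise two words would be at distance 4.

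If $T_a\ne T_b$, then $a$ and $b$ differ in the two unshared coordinates, so they agree in the shared one. If $T_a=T_b$ with $a\ne b$, then $a$ and $b$ differ in both these coordinates. But some $z$ has $T_z\ne T_a$, and both $a$ and $b$ agree with $z$ on $T_z\cap T_a$, a contradiction.

Thus the sets $T_a$ are distinct, and each coordinate takes exactly two symbols. Distinct, pairwise intersecting two-element sets form a star or a triangle. Naming the symbols at each end $h$ suitably as $s_h\in\{0,1\}$, the words are therefore the solutions of
$$\sum_{h\text{ at }x}s_h=1
\qquad\text{or of}\qquad
s_h+s_{h'}+s_{h''}-2y_x=0,\quad y_x\in\{0,1\}.$$
In both cases the words are affinely independent, so any unary cost on $x$ is an affine function of the $s_h$. For an end at a cluster, let $s_h$ be its bit.

After moving constants into unary costs, each edge is a function of $s_h$ and $s_{\bar h}$. Put $s=s_h$ and choose $t=s_{\bar h}$ or $t=1-s_{\bar h}$ so that this function $c(s,t)$ satisfies
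$$c(0,0)+c(1,1)<c(0,1)+c(1,0).$$
Introduce $u,y,z\in\{0,1\}$ with equations $s=u+y$ and $t=u+z$. Give them costs $c(1,1)-c(0,0)$, $c(1,0)-c(0,0)$ and $c(0,1)-c(0,0)$, respectively, omitting any unknown of infinite cost. By the inequality, their minimum cost is $c(s,t)-c(0,0)$.

For each set $C$ of a cluster, introduce an unknown $z_{C,m}\in\{0,1\}$ for every finite increment $f_C(m)-f_C(m-1)$, with that increment as its cost. Call the maximal proper subsets of $C$ in $\mathcal L$ its children. Require $\sum_m z_{C,m}$ to equal the sum of the unknowns of its children plus the sum of the bits of $C$ that lie in no child. Since increments are non-decreasing, this expresses the cost of the cluster.

Each $y_x$ occurs in one equation, with coefficient $-2$. Every other unknown occurs in at most two equations, with coefficients $\pm1$. Theorem 2.2 applies. □

*Proof of Theorem 3.2(1).* Apply Rules 1–5. By Lemma 4.2, no hard claw appears, even in a recursive call. By Theorem 4.4, every reduced component has one of three types. Solve matching type by Lemma 4.5 and submodular type by Theorem 2.1. In rigid type, one value determines all the others, so there are only two assignments to try.

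It remains to bound the running time. Let $\mu$ be the sum of $|D|-1$ over the domains of all variables and bits. No rule increases $\mu$, and it is additive over components. A recursive call has measure $\mu_1=\sum_{x\in S}(|R_x|-1)$, where $1\le\mu_1<\mu$. The subsequent deletions leave measure at most $\mu-\mu_1$. By induction, there are at most $\max(\mu-1,0)$ recursive calls in total.

Within each call, every change reduces the total number of values, edges and cluster sets. There are therefore polynomially many steps. Finally, scale all finite costs to integers at the start. Each step increases their largest absolute value by at most a polynomial factor, so their bit lengths stay polynomial. □

### 4.4 Maximality

*Proof of Theorem 3.2(2).* Fix $N\in\mathcal C$ with a hard claw at $x$, and fix its nine NAND chains. Choose a rational $\varepsilon>0$ smaller than each of their normalised costs at $(1,1)$.

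We reduce from maximum independent set in graphs $G$ of maximum degree 3, which is NP-hard [20]. For each vertex, take a copy of $x$ with unary cost 0 on value 0, $-\varepsilon$ on value 1, and $\infty$ elsewhere. Allocate different ends among $h_1,h_2,h_3$ to its incident edges. Replace each edge of $G$ by a fresh copy of the path for the corresponding NAND chain, with its unary costs and normalising terms.

If adjacent vertices both take value 1, changing one to 0 and re-optimising the paths lowers the cost. The optimum is therefore $-\varepsilon$ times the independence number of $G$. The resulting network $M$ has size linear in that of $G$.

We show that $M\in\mathcal C$. Suppose that it has at most $t$ copies of each node of $N$. Add new copies until there are $2t$ of each. For an edge of $N$, its copies in $M$ form a partial bijection between the copies of $h$ and those of $\bar h$. This is because no node of $M$ uses the same end twice. On each side, match every unmatched old copy to a new copy on the other side. Match the remaining new copies arbitrarily. The result is a lift of $N$, and deleting its new nodes leaves exactly $M$. □

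A hard claw in a lift projects to a hard claw in the original network. The networks without hard claws thus form a lift-closed class. Unless P = NP, it contains every tractable lift-closed class.

## 5 Forbidden substructures

A binary network *contains* $F$ if $F$ can be obtained from it, up to renaming, by deleting variables and values. It *weakly contains* $F$ if edges may also be deleted. Fix any set $\Omega\subseteq\overline{\mathbb Q}$ of permitted binary costs. Unary costs remain arbitrary.

The choice $\Omega=\{0,\infty\}$ is the setting of the dichotomy question in [6]. In that setting, forbidding an induced substructure of the coloured micro-structure amounts to forbidding finitely many networks.

**Theorem 5.1.** *Let $k\ge4$, and let $\mathcal F$ be a set of binary networks with at most $k$ variables each. Assume that $\mathcal F$ is finite or that all its members are connected. Let $\mathcal C_{\mathcal F}$ consist of the binary networks with costs in $\Omega$ and girth greater than $k$ that contain no member of $\mathcal F$. Then $\mathrm{VCSP}(\mathcal C_{\mathcal F})$ is solvable in polynomial time or NP-hard.*

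*Proof.* Suppose first that all members are connected. Lifting does not decrease girth. A connected set of at most $k$ variables in a lift projects isomorphically onto an induced subnetwork of the original: an identification or an extra edge would give a cycle of length at most $k$. So $\mathcal C_{\mathcal F}$ is lift-closed, and Theorem 3.2 applies.

Now let $\mathcal F$ be finite, and let $\mathcal F_0$ be the set of components of its members. Consider the sets $\mathcal H\subseteq\mathcal F_0$ that include a component of every member of $\mathcal F$. Each $\mathcal C_{\mathcal H}$ is a subclass of $\mathcal C_{\mathcal F}$. If one is NP-hard, we are done. Otherwise all are tractable by the first part.

Given an instance, greedily find a maximal collection of variable-disjoint occurrences of each $H\in\mathcal F_0$. Call $H$ *rare* if the collection has fewer than $T$ members, where $T$ is a large constant depending on $k$.

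Every $F\in\mathcal F$ has a rare component. Otherwise, choose an occurrence of each component independently and uniformly from $T$ disjoint occurrences. Two choices overlap with probability at most $k/T$. They are joined by an edge with probability $O_k(T^{-1/2})$, since a graph on $2kT$ vertices without 4-cycles has $O((kT)^{3/2})$ edges. For large $T$, some choice has no overlaps and no joining edges. It is an occurrence of $F$, a contradiction.

Let $\mathcal H$ be the set of rare components. Their collections cover at most $kT|\mathcal F_0|$ variables. Try all assignments to these variables. Each leaves an instance of $\mathrm{VCSP}(\mathcal C_{\mathcal H})$, which we can solve. □

**Theorem 5.2.** *Let $\mathcal F$ be any set of binary networks whose graphs have diameter at most 2. Let $\mathcal C$ consist of the binary networks with simple graphs and costs in $\Omega$ that weakly contain no member of $\mathcal F$. Then $\mathrm{VCSP}(\mathcal C)$ is solvable in polynomial time or NP-hard.*

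*Proof.* A lift of a simple graph is simple, and its projection never identifies two vertices at distance at most 2. A weak occurrence in a lift therefore projects to one in the original network. Hence $\mathcal C$ is lift-closed. □

Theorem 5.2 covers every rule on connected subproblems of at most three variables that is preserved by deleting variables, values and constraints. Such a rule may also be combined with degree bounds, which forbid stars.

## 6 Conclusions

For lift-closed classes with arbitrary unary costs, we have determined the boundary between tractability and NP-hardness. After pre-processing, a network without a hard claw is rigid, submodular or of matching type. The first two types already arise from constraint languages. In this setting, the only further source of tractability is matching, which includes the flow problems behind the joint-winner property.

Closure under deletion alone is not enough for a dichotomy, by a standard padding argument. Subdivide each edge of every $n$-vertex graph of maximum degree 3 exactly $2^{\lceil\sqrt n\rceil}$ times, and take all induced subgraphs, with NAND on each edge. A member with $m$ variables is a forest or has at most $\log_2^2m$ variables of degree 3. The class is therefore solvable in quasi-polynomial time. A polynomial-time algorithm would solve independent set in the original graphs in time $2^{O(\sqrt n)}$. Under the Exponential Time Hypothesis [21, 22], the class is neither tractable nor NP-hard.

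Our proof does not classify general $k$-variable rules in the presence of short cycles, because unrolling a cycle can create a forbidden substructure. A natural next case is that of rules on connected subproblems that are preserved by deleting constraints, for $k\ge4$. Another is that of lift-closed classes in which only crisp unary constraints are allowed.
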